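# Randomly Assigned Submodular Objectives: Ratio 1−1/e−ε with Polynomially Many Queries under Any Constraint, and in Polynomial Time for Compressive Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Extractive summarization with a monotone submodular objective can be approximated within $1-1/e$. Its compressive counterpart, the submodular tree knapsack problem, has no constant worst-case ratio under standard complexity assumptions. We show that this gap disappears when tokens are assigned to positions uniformly at random within a fixed number of categories. The trees, lengths, budget and objective may all be adversarial.

For every fixed $\varepsilon>0$, a randomized algorithm achieves ratio $1-1/e-\varepsilon$ with high probability, in time polynomial in the document length. The constant $1-1/e$ is optimal in this model. Polynomially many value queries give the same ratio under *every* family of feasible sets that is fixed independently of the assignment. The proof is a reduction from an arbitrary monotone submodular objective to weighted ROUGE$_1$ objectives with $O(\log n)$ terms, where $n$ is the number of positions.

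## Introduction

Sakaue et al. (2018) sought a compressive summarization method that accepts any monotone submodular objective, runs efficiently and has a provable guarantee. They formulated the submodular tree knapsack problem (STKP) and obtained the ratio $\frac12(1-e^{-1/\lambda})$, where $\lambda$ is the largest number of leaves in a sentence tree. For extraction the ratio $1-1/e$ is attainable (Sviridenko, 2004). We ask when it is attainable for compression.

Some assumption is needed. Applied repeatedly, a constant-factor algorithm for STKP would approximate group Steiner tree on trees with $k$ groups within $O(\log k)$. This is impossible unless NP has randomized quasi-polynomial algorithms (Halperin and Krauthgamer, 2003). We show that randomizing the alignment between the objective and the constraint removes this obstacle, and that it does so for every constraint.

**Problem statement.** Let $V$ be a set of $n\ge2$ *positions*, and let $\mathcal F\subseteq2^V$ be any nonempty family. Let $U$ be a set of $n$ *tokens*. A monotone submodular function $g:2^U\to\mathbb R_{\ge0}$ with $g(\emptyset)=0$ is given by a value oracle. Both $V$ and $U$ are divided into $K$ *categories* of matching sizes. An *assignment* is a category-preserving bijection $\pi:V\to U$. Given $\pi$, we want to approximate
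$$\mathrm{OPT}(\pi):=\max_{S\in\mathcal F}g(\pi(S)).$$
In STKP, the positions are the vertices of a rooted forest and have nonnegative integer lengths $\ell_v$. A set is feasible if it is closed under taking parents and has total length at most $L$.

We access $\mathcal F$ only through a *quota solver* of some accuracy $\xi$. Its input consists of disjoint sets $V_1,\dots,V_d\subseteq V$, positive integers $c_j$ and weights $w_j\ge0$. Using only this input and $\mathcal F$, it returns an $S\in\mathcal F$ whose *score*
$$\sum_{j=1}^d w_j\min\{c_j,|S\cap V_j|\}$$
is within $\xi\sum_jw_jc_j$ of the maximum. The score is a weighted ROUGE$_1$ numerator with one reference summary.

**Theorem 1.** *Fix $K$ and $\varepsilon>0$. There are a constant $C$ and a randomized algorithm with the following properties for all $\mathcal F$, all $g$ and all integers $m\ge\log_2n$. The algorithm uses at most $2^{Cm}$ operations, value queries and solver calls. Each call has $d\le Cm$ and accuracy $1/C$. The output is a set $S\in\mathcal F$ and a number $\mathrm{UB}$ such that:*

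*(a) for every $\pi$, we have $\mathrm{OPT}(\pi)\le\mathrm{UB}$ with probability at least $1-2^{-m}$;*

*(b) for a uniformly random $\pi$, we have $g(\pi(S))\ge(1-1/e-\varepsilon)\,\mathrm{UB}$ with probability at least $1-2^{-m}$.*

Take $m=\lceil2\log_2n\rceil$. Exhaustive search is a quota solver that never queries $g$. Hence, under a random assignment, polynomially many value queries give ratio $1-1/e-\varepsilon$ for every $\mathcal F$. For trees the running time is polynomial as well.

**Theorem 2.** *Fix $K$ and $\varepsilon>0$. For STKP with a uniformly random assignment, a randomized algorithm achieves ratio $1-1/e-\varepsilon$ with probability at least $1-1/n$, in time polynomial in $n$ and $L$.*

Section E shows that $1-1/e$ cannot be improved, even for $K=1$.

**Scope.** The model covers text whose words are independent given the forest, the lengths and the categories, with a law that depends only on the category. Examples are hidden Markov models and probabilistic context-free grammars with a fixed tag set, conditioned on their hidden structure. The objective may depend on the multiset of words in each category, since the assignment is uniform given those multisets. Dependence between neighboring words is not covered. The constant $C$ is very large, and we make no claim of practical speed.

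Random assignment does not help the path-based greedy algorithm of Sakaue et al. Let $g(X)=|X|$ and $L=6\lambda$. Take three isolated vertices of length $2\lambda$, and a root of length $5\lambda$ with $\lambda$ leaves of length one. For every assignment, that algorithm obtains $3$ and the optimum is $\lambda+1$.

**Related work.** Recursive greedy methods approximate STKP within a logarithmic factor in quasi-polynomial time (Chekuri and Pál, 2005; Ghuge and Nagarajan, 2020). Building on Hajiaghayi and Yun (2026), Belgi and Nutov (2026) obtain a polynomial-time $\Omega(1/\log n)$ ratio for directed submodular orienteering, which contains STKP. For an arbitrary constraint, one can optimize an everywhere approximation of $g$ and lose a factor $O(\sqrt n\log n)$ (Goemans et al., 2009). Approximating $g$ everywhere by a coverage function must lose a polynomial factor (Devanur et al., 2013). These are all worst-case results.

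Random assignment of additive weights has been studied for matroid secretary problems (Babaioff et al., 2007; Soto, 2011). We know of no earlier constant ratio for randomly assigned submodular objectives under tree knapsack constraints or arbitrary constraints.

We borrow several ideas. Our greedy procedure draws on continuous greedy (Calinescu et al., 2011), its threshold variants (Badanidiyuru and Vondrák, 2014; Chekuri and Quanrud, 2019) and the random colors of Streeter et al. (2009). Describing an unknown set by a short record of a greedy process is the idea of the container method (Kleitman and Winston, 1982). We also use partial enumeration (Sviridenko, 2004), color coding (Alon et al., 1995) and probabilistic counters (Morris, 1978).

**Outline.** We construct polynomially many *containers*, each consisting of $O(\log n)$ token classes with quotas. For one of them, an optimal solution meets the quotas and a random set meeting the quotas has high value. The solver sees only the class of the token at each position, so the tokens it selects are still random within their classes. A few valuable tokens could spoil the union bound over containers. We handle them by either finding many solutions with little overlap or fixing a substantial part of the optimum.

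**Conventions.** We assume that $\varepsilon\le1/100$ and that $1/\varepsilon$ is an integer. We prove Theorem 1 with loss $48\varepsilon$ and solver accuracy $\varepsilon$, which suffices after rescaling. We write $f(X\mid Y):=f(X\cup Y)-f(Y)$, and we extend weights on tokens additively to sets.

An *estimate* of an expectation $v\in[0,1]$ is a nonnegative number in $[v-\eta,v]$, where $\eta:=\varepsilon/n$ unless stated otherwise. We need $2^{O(m)}$ estimates and solver calls. By sampling and repetition, all of them are correct except with probability $2^{-m}/4$. We charge this error once and otherwise treat them as correct.

## A  Submodularity of $\tilde g$ and properties of containers

Let $f$ be monotone submodular with $f(\emptyset)=0$. For any list of distinct tokens $a_1,\dots,a_k$ and any index set $I$, diminishing returns gives
$$f(\{a_i:i\in I\})\ge\sum_{i\in I}f(a_i\mid\{a_1,\dots,a_{i-1}\}).\tag{A1}$$
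Given positive *caps* $\kappa(a)$ for $a\in U$, we use the standard convolution (Lovász, 1983)
$$\tilde g(X):=\min_{P\subseteq X}\{g(P)+\kappa(X\setminus P)\}.$$

**Lemma 1.** *The function $\tilde g$ is monotone and submodular, with $0\le\tilde g\le g$ and $\tilde g(\{a\})\le\kappa(a)$. It can be evaluated in polynomial time.*

*Proof.* Let $P$ and $P'$ attain the minima for $X$ and $X'$. Using $P\cup P'$ for $X\cup X'$ and $P\cap P'$ for $X\cap X'$ proves submodularity. If $X\subseteq X'$, using $P'\cap X$ for $X$ proves monotonicity. The upper bounds come from $P=X$ and $P=\emptyset$. Evaluation is a submodular minimization problem (Schrijver, 2000). ∎

A *container* $\mathcal C$ is a list of disjoint classes $C_j\subseteq U$ with positive integer quotas $c_j$. A set $O$ *fits* $\mathcal C$ if $|O\cap C_j|\ge c_j$ for all $j$. If $c_j\le|C_j|$ for all $j$, a *sample* of $\mathcal C$ is $B=\bigcup_jB_j$, where the $B_j$ are independent uniform $c_j$-subsets of the $C_j$.

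**Lemma 2.** *Let $\bar w_j:=\mathbb E\,\tilde g(B_j\mid B_1\cup\dots\cup B_{j-1})/c_j$. Then $\sum_j\bar w_jc_j=\mathbb E\,\tilde g(B)$ and $\bar w_j\le\max_{a\in C_j}\kappa(a)$. A sample with smaller quotas $0\le c'_j\le c_j$ has expected $\tilde g$-value at least $\sum_j\bar w_jc'_j$.*

*Proof.* The identity telescopes, and the bound on $\bar w_j$ follows from Lemma 1. List each $B_j$ in random order, and let $B'_j$ consist of its first $c'_j$ tokens. By symmetry and submodularity, the expected successive marginal values along this list, over $B_1\cup\dots\cup B_{j-1}$, are nonincreasing. Hence $\mathbb E\,\tilde g(B'_j\mid B_1\cup\dots\cup B_{j-1})\ge\bar w_jc'_j$. Replacing each earlier $B_i$ by $B'_i$ can only increase the left side. Summing over $j$ finishes the proof. ∎

We use the following form of Talagrand's inequality for permutations (Samson, 2017, Corollary 1.2(b) of the arXiv version, for 2-local groups). Let $\pi$ be uniform on a product of symmetric groups. Suppose that nonnegative functions $\alpha_v$ satisfy $\Phi(\pi)-\Phi(\pi')\le\sum_{v:\pi(v)\ne\pi'(v)}\alpha_v(\pi)$ for all $\pi,\pi'$. Then, for $s>0$,
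$$\Pr[\Phi\le\mathbb E\Phi-s]\le\exp\Big(-\frac{s^2}{8\,\mathbb E\sum_v\alpha_v^2}\Big).\tag{A2}$$

**Lemma 3.** *Suppose $g\le1$. Partition $U$ into cells on which $\kappa$ is constant, and let $\pi$ be uniform among the bijections that give each cell a prescribed preimage. Let $S_1,\dots,S_r\subseteq V$ be fixed. Suppose that $\kappa(\pi(v))\,|\{i:v\in S_i\}|\le2$ whenever $\pi(v)$ is not in a singleton cell. Then $\Phi:=\sum_i\tilde g(\pi(S_i))$ satisfies*
$$\Pr[\Phi\le\mathbb E\Phi-\varepsilon r]\le e^{-\varepsilon^2r/16}.$$

*Proof.* Order each $S_i$. Let $\alpha_v(\pi)$ be the sum, over $S_i\ni v$, of the marginal $\tilde g$-value of $\pi(v)$ in that order. For singleton cells put $\alpha_v=0$ instead, since their tokens never move. By (A1), the hypothesis of (A2) holds. We have $\alpha_v\le2$ and $\sum_v\alpha_v\le\Phi\le r$, so $\sum_v\alpha_v^2\le2r$. ∎

## B  Greedy sweeps

A *sweep* builds a container for an unknown target set, using a constant number of guessed bits per potential class. Its input is:

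- a monotone submodular $f:2^U\to[0,1]$, possibly with $f(\emptyset)>0$, whose values can be estimated by sampling;
- a partition $\mathcal Q$ of some $U'\subseteq U$, with positive weights $\omega$ that are constant on each part and satisfy $f(a\mid\emptyset)\le\omega(a)\le1$;
- a number $R\ge1$ and a *schedule* $(p_i,\Lambda_i)_{i=1}^T$ with $p_i>0$, $\sum_ip_i\le1$ and $\Lambda_i>1$.

A *target* is any $O\subseteq U'$ with $\omega(O)\le R$.

The sweep grows the distribution of a random set $H$, which is initially empty. It maintains estimates $\hat\Delta(a)$ of $\mathbb E f(a\mid H)$ and refreshes them after every step. These expectations only decrease. By taking running minima, we make the estimates nonincreasing too.

**Bands.** Consider a phase with parameters $(p,\Lambda)$. Each part $Q$ supplies one *band* for each *ceiling*
$$b=\omega_Q\Lambda^{-l},\qquad0\le l<\lceil\log_\Lambda(R/\varepsilon)\rceil.$$
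The band consists of the tokens of $Q$ with $\hat\Delta\in(b/\Lambda,b]$ at the start of the phase. The ceilings and the total number $d$ of bands over all phases depend only on the input. We put $\delta:=\varepsilon/d$ and require
$$\sum_{\text{all bands}}\sqrt b\le\varepsilon^3.\tag{B1}$$

**Steps.** The bands of a phase are processed in turn. For a band with ceiling $b$, put $\theta:=b/\Lambda^2$ and do the following for $s=1,2,\dots$

1. Let $A_s$ consist of the tokens of the band whose current estimate is at least $\theta$.
2. Stop if $p|A_s|<(1+\varepsilon)^2\varepsilon s$.
3. Otherwise, add to $H$ a fresh random set that contains each $a\in A_s$ independently with probability $\varepsilon/|A_s|$.

The sets $A_s$ are nested, and there are at most $n/\varepsilon$ steps. The *credit* of a step is $\varepsilon$ times the mean of $\hat\Delta$ on $A_s$ before the step, so it lies in $[\varepsilon\theta,\varepsilon b]$. Let $\Gamma_s$ be the total credit of the first $s$ steps of the band.

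We then guess an integer $k\ge0$. Steps with $\Gamma_s\le(k+1)\delta$ are *kept*. Later steps are undone, and the estimates are restored. Steps with $\Gamma_s\le k\delta$ are *certified* if there are at least $1/(\varepsilon\sqrt b)$ of them. Otherwise no step of the band is certified. We try all sequences of guesses with sum at most $2/\delta$. There are at most $2^{3d/\varepsilon}$ such sequences.

The set added in a step is nonempty with probability at least $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon)$. Given that it is nonempty, a random member of it is uniform on $A_s$. Together with subadditivity, this gives
$$(1-\varepsilon)\cdot\text{credit}\ \le\ \text{increase of }\mathbb Ef(H)\ \le\ \text{credit}+\varepsilon\eta.\tag{B2}$$
In particular, the total kept credit is at most $2$.

**Correct guesses.** Fix a target $O$. In each band, let $s^*$ be the first $s$ with
$$p|O\cap A_s|<(1+\varepsilon)^2\varepsilon s.$$
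This happens no later than the stopping index. The *correct* guess is $k=\lfloor\Gamma_{s^*-1}/\delta\rfloor$. With this guess, every step before $s^*$ is kept, and every certified step precedes $s^*$. The correct guesses sum to at most $2/\delta$, so they are among those tried. The rest of this section assumes correct guesses.

Let $W_i:=\sum_{o\in O}\hat\Delta(o)$ after phase $i$, so that $W_0\le R$. Let $G_i$ be the kept credit of phase $i$, and let $\beta_i$ be the sum of its ceilings. By (B1), $\sum_i\beta_i\le\varepsilon^3$.

**Lemma 4.** *For every phase $i$,*
$$W_{i-1}-W_i\ge\Big(1-\frac1{\Lambda_i}\Big)\Big(W_{i-1}-\varepsilon-\frac{(1+\varepsilon)^2\Lambda_i^2}{p_i}(G_i+\beta_i)\Big).$$

*Proof.* A token of $O$ that is in no band has estimate at most $\varepsilon\omega(o)/R$. Such tokens contribute at most $\varepsilon$ to $W_{i-1}$.

Call a token of a band a *survivor* if its estimate at the end of the phase is at least the threshold $\theta$ of that band. All steps before $s^*$ are kept, so every survivor belongs to $A_{s^*}$. The survivors of one band therefore contribute at most
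$$b\,|O\cap A_{s^*}|\le\frac{(1+\varepsilon)^2\Lambda_i^2}{p_i}\,\varepsilon\theta s^*\le\frac{(1+\varepsilon)^2\Lambda_i^2}{p_i}(\Gamma_{s^*-1}+b)$$
to $W_{i-1}$. Every other token of a band starts above $\Lambda_i\theta$ and ends below $\theta$. It loses at least a $1-1/\Lambda_i$ fraction of its estimate. Summing over the bands gives the inequality. ∎

We next turn the sweep into a container.

**Lemma 5.** *Without knowing $O$, we can draw a container $\mathcal C$ with at most one class inside each band, such that each token enters a class with probability at most $\sum_ip_i$. The set $H$ can be coupled with $\mathcal C$ and its sample $B$ so that*
$$\mathcal L:=\begin{cases}\mathbb E[f(H\mid B)\mid\mathcal C]&\text{if $O$ fits $\mathcal C$,}\\1&\text{otherwise}\end{cases}$$
*has expectation at most $5\varepsilon$. Given $\mathcal C$, we can sample $H$ in polynomial time.*

*Proof.* Consider a band $j$ with $s\ge1$ certified steps, in a phase with parameter $p$. Let $y_j(a)$ be the sum of the probabilities given to $a$ in these steps. Its total mass is $k_j:=\varepsilon s\ge1/\sqrt{b_j}$. Its maximum $\bar y_j$ is attained on all of $A_s$, and $\bar y_j\le\varepsilon s/|A_s|\le p$.

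Independently for each token $a$, put $a$ into at most one class, choosing $C_j$ with probability $p\,y_j(a)/\bar y_j$. This is possible because $a$ lies in at most one band per phase and $\sum_ip_i\le1$. Set $c_j:=\lfloor(1+\varepsilon)k_j\rfloor$.

Form $B'_j$ by retaining each member of $C_j$ independently with probability $\bar y_j/p$. The union $B'$ contains the tokens independently, with probabilities $\sum_jy_j(a)$. Let $H'\subseteq H$ be the union of the sets added in certified steps. Since $\Pr[a\in H']\le\sum_jy_j(a)$, we can generate $H'$ by thinning $B'$, and then generate $H$ by enlarging $H'$, token by token.

When all quotas can be met, obtain $B_j$ from $B'_j$ by adding or removing uniformly random members of $C_j$ until its size is $c_j$. By symmetry, $B$ is a sample of $\mathcal C$.

The size $|B'_j|$ is a sum of independent indicators with mean $k_j$. Since $s<s^*$, the size $|O\cap C_j|$ is at least a binomial variable with mean $p|O\cap A_s|\ge(1+\varepsilon)^2k_j$. Chebyshev's inequality gives
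$$\Pr[|B'_j|>c_j]+\Pr[|O\cap C_j|<c_j]\le\frac2{\varepsilon^2k_j}\le\frac{2\sqrt{b_j}}{\varepsilon^2}.$$
By (B1), except with probability $2\varepsilon$, the set $O$ fits and $H'\subseteq B$. In that case $f(H\mid B)\le f(H)-f(H')$.

In one band, the kept but uncertified steps have credit at most $\delta+\varepsilon b+\sqrt b$. Over all bands this is at most $2\varepsilon$. By the stopping rule, phase $i$ has at most $p_in/\varepsilon$ kept steps, so the terms $\varepsilon\eta$ in (B2) sum to at most $\varepsilon$. Omitting the uncertified steps can only increase the gains of the certified ones. Hence $\mathbb E[f(H)-f(H')]\le3\varepsilon$, and $\mathbb E\mathcal L\le5\varepsilon$. ∎

We use two schedules. The *flattening schedule* makes the total marginal value of the target bounded while using few tokens. Put
$$R_*:=\max\{5^{20},(2/\varepsilon)^4\},\qquad R_1:=n,\qquad R_{i+1}:=R_i^{4/5}.$$
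The schedule has one phase, with $\Lambda_i=1/p_i=R_i^{1/4}$, for each $i$ such that $R_i\ge R_*$.

**Lemma 6.** *Suppose $\mathcal Q$ has at most $K$ parts, all of weight $\kappa_0$, and take $R=n$. With absolute implied constants, the flattening schedule satisfies*
$$\sum_ip_i\le\varepsilon,\qquad d=O(K\log(n/\varepsilon)),\qquad\sum\sqrt b=O\big(K\sqrt{\kappa_0\log n}\big).$$
*If (B1) holds, then at the end of the sweep $\sum_{o\in O}\mathbb Ef(o\mid H)\le R_*+1$.*

*Proof.* Consecutive values of $p_i$ grow by a factor $R_i^{1/20}\ge5$, and the last is at most $\varepsilon/2$. This gives the first bound. The numbers $\log\Lambda_i$ decrease geometrically and lie between $1$ and $\log n$, which gives the second. Each phase contributes at most $2K\sqrt{\kappa_0}$ to the third sum, and the number of phases is $O(\sqrt{\log n})$.

Suppose $W_{i-1}\le R_i$, as is true for $i=1$. Lemma 4 and $G_i+\beta_i\le3$ give
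$$W_i\le\frac{R_i}{\Lambda_i}+\varepsilon+\frac{3(1+\varepsilon)^2\Lambda_i^2}{p_i}\le5R_i^{3/4}\le R_{i+1}.$$
Thus the final sum of estimates is at most $R_*$. The true sum exceeds it by at most $n\eta\le1$. ∎

The *uniform schedule* collects the value. It has $T=\lceil R/\varepsilon^2\rceil$ phases, with $p_i=1/T$ and $\Lambda_i=1+\varepsilon$.

**Lemma 7.** *Use the uniform schedule, and assume (B1) and $f(O)\ge1-7\varepsilon$. With probability at least $\varepsilon$, the set $O$ fits the container of Lemma 5 and*
$$\mathbb E[f(B)\mid\mathcal C]\ge1-1/e-23\varepsilon.$$

*Proof.* Let $\varphi_i:=\mathbb Ef(H)$ after phase $i$. Submodularity gives $W_{i-1}\ge f(O)-\varphi_{i-1}-\varepsilon$. Put $\gamma:=(1-\varepsilon)(1+\varepsilon)^{-4}\in[1-5\varepsilon,1]$. Since $1-1/\Lambda_i\ge\varepsilon/2$, Lemma 4 and (B2) yield
$$\varphi_i-\varphi_{i-1}\ge\frac\gamma T\big(f(O)-2\varepsilon-\varphi_{i-1}\big)-\frac{2(W_{i-1}-W_i)}{\varepsilon T}-\beta_i.$$
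The two error terms are nonnegative. Over all phases they sum to at most $2R/(\varepsilon T)+\varepsilon^3\le3\varepsilon$. Iterating the inequality gives
$$f(O)-2\varepsilon-\varphi_T\le e^{-\gamma}+3\varepsilon\le1/e+8\varepsilon,$$
so $\varphi_T\ge1-1/e-17\varepsilon$.

Let $X:=\mathbb E[f(B)\mid\mathcal C]$ if $O$ fits, and $X:=0$ otherwise. In both cases $X\ge\mathbb E[f(H)\mid\mathcal C]-\mathcal L$, so $\mathbb EX\ge1-1/e-22\varepsilon$. As $X\le1$, we have $X\ge\mathbb EX-\varepsilon>0$ with probability at least $\varepsilon$. ∎

## C  Proof of Theorem 1

Put $R:=9R_*$ and $N:=3/\varepsilon$. Lemma 8 will fix integer constants $t,D\ge2$ and integers $r_1,\dots,r_N$.

The algorithm explores a tree of branches. To *guess* is to branch over all possibilities. To *draw* is to branch over independent repetitions. We use $O(m(8/\varepsilon)^h)$ repetitions in Step 2 and $O(m/\varepsilon)$ elsewhere. A branch is abandoned if a quota exceeds the size of its class.

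**Algorithm 1.**

1. Guess $\tau>0$ of the form $g(\{a\})(1+\varepsilon)^i$, where $a\in U$ and $0\le i\le\log_{1+\varepsilon}n$. Within the branch, replace $g$ by $\min\{g/\tau,1\}$. Guess a set $Y$ of at most $t$ *pinned* tokens and a number $h\in\{tmD^j:0\le j<1/\varepsilon\}$.

2. Draw caps, which define $\tilde g$. Tokens of $Y$ have cap $1$. Every other token independently receives cap $2^j/h$ with probability $\varepsilon2^{-2^j}$, for each integer $j\ge0$ with $2^j/h\le2/t$. Such a token is *heavy* as long as it is not pinned. With the remaining probability the token is *light* and has cap $\kappa_0:=1/(Dh)$.

3. Run the flattening sweep for $\tilde g$ on the light tokens, partitioned by category and weighted by $\kappa_0$. Draw its container $\mathcal C_0$. From now on, $(B_0,H_0)$ denotes the pair of Lemma 5, with its law conditioned on $\mathcal C_0$.

4. For a heavy token put $\omega(a):=\kappa(a)$. For a light token, estimate $\mathbb E\,\tilde g(a\mid H_0)$, add $\eta$, and round up to an integer power of two. Let $\omega(a)$ be the minimum of this number and $\kappa_0$. Form $\mathcal Q_0$ by grouping the tokens outside $Y$ and outside the classes of $\mathcal C_0$ by category, $\kappa$ and $\omega$.

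5. For rounds $\rho=1,\dots,N$, do the following.

   (a) Run the uniform sweep on $(\mathcal Q_{\rho-1},\omega,R)$ for $f(X):=\mathbb E\,\tilde g(X\cup Y\cup H_0)$, and draw its container $\mathcal C_\rho$. Form $\mathcal Q_\rho$ by splitting each part into the new classes inside it and a remainder.

   (b) Let $\mathcal C=(C_j,c_j)_j$ consist of $\mathcal C_0$, $\mathcal C_\rho$ and the singletons of $Y$, each with quota one. Abandon the branch if $\sum_j\kappa_jc_j>3$, where the sum is over heavy classes and $\kappa_j$ is the cap on $C_j$. Put $V_j:=\pi^{-1}(C_j)$. Estimate the weights of Lemma 2 by numbers $0\le w_j\le\bar w_j$ with $\sum_j(\bar w_j-w_j)c_j\le\varepsilon$.

   (c) Start with $Z=\emptyset$ and all loads zero. For $i=1,\dots,r_\rho$:
   - Call the solver on $(V_j\setminus Z,c_j,w_j)_j$. Let $\sigma_i$ be the score of its answer.
   - Form $S_i$ from the answer by retaining as many of its positions in each $V_j\setminus Z$ as possible, up to $c_j$, and no other positions. Break ties by a fixed order on $V$.
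   - For each position of $S_i$ in a heavy class $j$, add $\kappa_j$ to its load. Put the position in $Z$ once its load is at least one.

   (d) Record the *claim* $\tau\big(\frac1{r_\rho}\sum_i\sigma_i-\varepsilon\big)$.

   (e) Guess a subset of $Z$. Pin its tokens by moving them from their parts of $\mathcal Q_\rho$ into $Y$. Their caps stay unchanged.

6. Among all solver answers, including the answer to one call with empty input, return the best under the original objective. Let $\mathrm{UB}$ be the maximum of zero and all claims, divided by $1-1/e-48\varepsilon$.

Step 5(a) is a valid sweep, because $f(a\mid\emptyset)\le\mathbb E\,\tilde g(a\mid H_0)\le\omega(a)$. In Step 5(c), each $S_i$ adds total load at most $3$. Hence $|Z|\le3r_\rho$. Every load is at most $2$, since positions of $Z$ are not selected again.

**Lemma 8.** *We can choose $t$ and $D$, depending only on $\varepsilon$ and $K$, so that the following hold. Every sweep satisfies (B1). For each $h$, there are bounds $M_\rho$ on the number of branches reaching Step 5(c) in round $\rho$ such that*
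$$r_\rho:=\big\lceil16\varepsilon^{-2}\ln(2^{m+2}NM_\rho/\varepsilon)\big\rceil\le Dh.$$
*The total work is $2^{O(m)}$, and each solver call has $O(m)$ classes.*

*Proof.* We choose $t$ first. Since $\kappa_0\le1/(tm)$, Lemma 6 bounds $\sum\sqrt b$ in Step 3 by $O(K/\sqrt t)$.

In $\mathcal Q_0$, the heavy weights within a category form part of a geometric sequence bounded by $2/t$. The light weights are $\kappa_0$ or smaller powers of two. Hence $\sum_{Q\in\mathcal Q_0}\sqrt{\omega_Q}\le10K/\sqrt t$.

A uniform sweep has $J:=\lceil R/\varepsilon^2\rceil\lceil\log_{1+\varepsilon}(R/\varepsilon)\rceil$ bands per part, and it splits each part into at most $J+1$ parts. So in every round
$$\sum\sqrt b\le10K(J+1)^N/\sqrt t.$$
As $J$ and $N$ depend only on $\varepsilon$, a large enough $t$ gives (B1) throughout.

In the next estimates, implied constants depend on $\varepsilon,K,t$ but not on $D$. There are $O(\log(n/\varepsilon))$ light weights and $O(\log h)$ heavy weights. Since $h\ge m$, we get $|\mathcal Q_0|=O(h)$, and every sweep has $O(h)$ bands. Steps 1–3 and each execution of Step 5(a) therefore multiply the number of branches by $2^{O(h)}$. A guess in Step 5(e) is indexed by $3r_\rho$ bits. Thus we can take
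$$\log_2M_1=O(h),\qquad\log_2M_{\rho+1}=\log_2M_\rho+3r_\rho+O(h).$$
Since $r_\rho=O(m+\log M_\rho)$ and $N$ is constant, induction gives $\log M_\rho=O(h)$ and $r_\rho=O(h)$. Choose $D$ larger than the last implied constant.

Finally, $h\le tD^{1/\varepsilon}m=O(m)$ and $|Y|\le t+3\sum_\rho r_\rho=O(m)$. Each branch takes $\mathrm{poly}(n,m)$ operations and calls. The stated bounds follow. ∎

The next lemma does not use any randomness in $\pi$.

**Lemma 9.** *For every $\pi$ with $\mathrm{OPT}(\pi)>0$, except with probability $2^{-m}/4$, some claim is at least $(1-1/e-48\varepsilon)\,\mathrm{OPT}(\pi)$.*

*Proof.* We follow one branch, taking the correct guesses in each sweep. Let $S^*$ be optimal. By subadditivity, some guess satisfies $\tau\le\mathrm{OPT}(\pi)\le(1+\varepsilon)\tau$. After the normalization in Step 1, $g(\pi(S^*))=1$.

*Caps.* List $\pi(S^*)$ in greedy order as $o_1,o_2,\dots$, and let $\mu(o_i)$ be the successive marginal values. They are nonincreasing and sum to one, so $\mu(o_i)\le1/i$. Take $Y=\{o_i:i\le t\}$. The intervals $(h,Dh]$ for the $1/\varepsilon$ choices of $h$ are disjoint. Choose one with $\sum_{h<i\le Dh}\mu(o_i)\le\varepsilon$.

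For $t<i\le h$, the *desired cap* of $o_i$ is the least $2^j/h\ge\mu(o_i)$ with $j\ge0$. It is at most $\max\{1/h,2\mu(o_i)\}\le2/t$, and the desired caps sum to at most $3$. All of them are drawn with probability at least $\varepsilon^h2^{-3h}$. Independently, by Markov's inequality, the heavy tokens $o_i$ with $i>Dh$ have total $\mu$-weight at most $2\varepsilon$ with probability at least $1/2$.

Take a draw for which both events occur, and put
$$O^*:=\{o_i:i\le h\}\cup\{o_i:i>Dh,\ o_i\text{ is light}\}.$$
Then $\mu(O^*)\ge1-3\varepsilon$, and $\kappa\ge\mu$ on $O^*$. By (A1) and the definition of $\tilde g$,
$$\tilde g(X)\ge\mu(X)\quad\text{for all }X\subseteq O^*.\tag{C1}$$

*Flattening.* Use the light tokens of $O^*$ as the target in Step 3. By Lemmas 5 and 6 and Markov's inequality, each of the following fails with probability at most $1/4$:

(i) $O^*$ fits $\mathcal C_0$, and $\mathbb E\,\tilde g(H_0\mid B_0)\le20\varepsilon$;

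(ii) the sum of $\mathbb E\,\tilde g(o\mid H_0)$ over the light $o\in O^*$ is at most $4(R_*+1)$;

(iii) the tokens of $O^*$ in the classes of $\mathcal C_0$ have $\mu$-weight at most $4\varepsilon$.

Take a draw for which all three hold.

*Rounds.* We maintain $Y\subseteq O^*$. In round $\rho$, let the target $O$ consist of the tokens of $O^*$ covered by $\mathcal Q_{\rho-1}$. By (ii),
$$\omega(O)\le3+8(R_*+1)+2\varepsilon\le R.$$
By (iii) and (C1), $f(O)\ge\tilde g(O\cup Y)\ge1-7\varepsilon$. Take a draw for which the conclusion of Lemma 7 holds. Then $O^*$ fits the combined container $\mathcal C$. Its heavy tokens have total cap at most $3$, so the branch is not abandoned.

Let $B_\rho$ be a sample of $\mathcal C_\rho$, independent of $(B_0,H_0)$. By submodularity and (i),
$$\mathbb E\,\tilde g(Y\cup B_0\cup B_\rho)\ge\mathbb Ef(B_\rho)-\mathbb E\,\tilde g(H_0\mid B_0)\ge1-1/e-43\varepsilon.$$
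Hence $1-1/e-44\varepsilon\le\sum_jw_jc_j\le1$.

Consider the final set $Z$ of the round. If $\kappa(O^*\cap\pi(Z))>\varepsilon$, pin exactly the tokens of $O^*\cap\pi(Z)$ and continue. The heavy tokens of $O^*$ initially have total cap at most $3$, so this happens fewer than $N$ times.

Therefore some round has $\kappa(O^*\cap\pi(Z))\le\varepsilon$. Since $w_j\le\kappa_j$, the score of $S^*$ in every solver call of that round is at least $\sum_jw_jc_j-\varepsilon$. The solver loses at most a further $\varepsilon$, so every $\sigma_i$ is at least $1-1/e-46\varepsilon$. The claim of this round is at least
$$\tau(1-1/e-47\varepsilon)\ge(1-1/e-48\varepsilon)\,\mathrm{OPT}(\pi).$$

We needed at most $N+2$ successful draws. Given the past, one repetition succeeds with probability at least $(\varepsilon/8)^h/2$ in Step 2, and at least $\varepsilon$ elsewhere. The stated numbers of repetitions make the total failure probability at most $2^{-m}/4$. ∎

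**Lemma 10.** *For a uniformly random $\pi$, except with probability $2^{-m}/4$, the value of the returned set is at least every claim.*

*Proof.* Fix the coins of the algorithm and the solver. Fix also the label of a branch, meaning its sequence of guesses and repetition indices, with subsets of $Z$ written as bit strings. The set of labels does not depend on $\pi$.

Condition on the transcript of this branch through Step 5(d) of round $\rho$. Let $\mathcal P$ be the partition of $U$ into the singletons of $Y$, the classes of $\mathcal C_0$ and the parts of $\mathcal Q_\rho$. It refines the categories, and $\kappa$ is constant on its cells. Condition also on the preimages of these cells.

The branch has read $\pi$ only to find the preimages of classes and to identify pinned tokens. Every set involved is a union of cells of $\mathcal P$. Thus all bijections with the same cell preimages produce the same transcript, and $\pi$ is conditionally uniform among them.

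The sets $S_i$ are now fixed. Each $\pi(S_i)$ is distributed as a sample of $\mathcal C$ with quotas $|S_i\cap V_j|\le c_j$. Lemma 2 gives $\mathbb E\,\tilde g(\pi(S_i))\ge\sigma_i$.

Lemma 3 applies. Indeed, heavy positions have load at most $2$, light positions satisfy $\kappa_0r_\rho\le1$, and pinned tokens form singleton cells. So, except with probability $e^{-\varepsilon^2r_\rho/16}$, some $i$ satisfies
$$\tilde g(\pi(S_i))\ge\frac1{r_\rho}\sum_{i'}\sigma_{i'}-\varepsilon.$$
The solver answer containing this $S_i$ then has original objective value at least the claim.

We take a union bound over the $1/\varepsilon$ values of $h$, the $N$ rounds and the $M_\rho$ labels. By the choice of $r_\rho$, the total failure probability is at most $2^{-m}/4$. ∎

*Proof of Theorem 1.* Lemma 8 gives the resource bounds. Lemma 9 gives (a), which is trivial when $\mathrm{OPT}(\pi)=0$. Lemma 10 gives (b). In each part, incorrect estimates or solver answers add at most $2^{-m}/4$ to the failure probability. ∎

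## D  Quota solvers

### ILP formulation

Suppose that $\mathcal F$ is described by linear constraints on binary variables $x_v$. An exact quota solver is then the following integer linear program:
$$\text{maximize}\ \sum_jw_jz_j\quad\text{subject to}\quad z_j\le c_j,\quad z_j\le\sum_{v\in V_j}x_v,\quad x\in\mathcal F.$$
This is a weighted version of the ROUGE$_1$ program of Hirao et al. (2017) and Sakaue et al. (2018). By Theorem 1, under random assignment with fixed $K$, polynomially many programs of this one form suffice for every monotone submodular objective.

### Dynamic program

Tracking $d$ counts exactly takes $n^{O(d)}$ states, which is too many for $d=\Theta(\log n)$. Probabilistic counters reduce this to $2^{O(d)}$.

**Lemma 11.** *Let $\mathcal G$ be an acyclic digraph in which some arcs are labeled with positions and no path repeats a label. Suppose that $\mathcal F$ consists of the label sets of its source–sink paths. For fixed $\varepsilon$, there is a quota solver of accuracy $\varepsilon$ that runs in time $2^{O(d)}\mathrm{poly}(|\mathcal G|)$ and succeeds with probability at least $1/2$.*

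*Proof.* Put $s:=\lceil64/\varepsilon^2\rceil$ and $s_j:=\min\{s,c_j\}$. We walk from the source with counters $z_j\in\{0,\dots,s_j\}$, initially zero. After traversing an arc with a label in $V_j$, we toss a coin with success probability $s_j/c_j$. On success we increment $z_j$, unless it already equals $s_j$. The reward at the sink is $\sum_jw_jc_jz_j/s_j$.

This acyclic decision process has at most $|\mathcal G|(s+1)^d$ states. Backward induction finds a policy of maximum expected reward. We simulate that policy and return the label set $S$ of its path.

Let $X_{j,i}$ be the number of successes among the first $i$ coins of class $j$, and put
$$E_j:=\max_{0\le i\le c_j}|X_{j,i}-is_j/c_j|.$$
For any policy, the final counter is $z_j=\min\{s_j,X_{j,n_j}\}$, where $n_j:=|S\cap V_j|$. Considering the cases $n_j\le c_j$ and $n_j>c_j$ separately gives
$$\Big|\frac{z_j}{s_j}-\frac{\min\{c_j,n_j\}}{c_j}\Big|\le\frac{E_j}{s_j}.$$
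If $c_j\le s$, then $E_j=0$. Otherwise, Doob's inequality gives $\mathbb EE_j\le2\sqrt s$. So for every policy, the expected reward and the expected score differ by at most $\frac\varepsilon4\sum_jw_jc_j$.

Apply this to our policy and to the policy that follows a path of maximum score. Our expected score falls short of the maximum by at most $\frac\varepsilon2\sum_jw_jc_j$. The shortfall is nonnegative, so Markov's inequality completes the proof. ∎

*Proof of Theorem 2.* Number the forest in preorder as $v_1,\dots,v_n$. Create nodes $(i,q)$ for $1\le i\le n+1$ and $0\le q\le L$, with source $(1,0)$. A node $(i,q)$ with $i\le n$ has up to two outgoing arcs:

- an arc labeled $v_i$ to $(i+1,q+\ell_{v_i})$, provided $q+\ell_{v_i}\le L$;
- an unlabeled arc to $(i',q)$, where $i'$ is the first index after the subtree of $v_i$.

Join every $(n+1,q)$ to a sink. The label sets of the source–sink paths are exactly the feasible summaries.

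Run Algorithm 1 with $m=\lceil2\log_2n\rceil$. For each solver call, take the best of $O(m)$ independent runs of Lemma 11. Since $d=O(\log n)$, the total time is polynomial in $n$ and $L$. Both parts of Theorem 1 hold together with probability at least $1-2/n^2\ge1-1/n$. ∎

## E  Optimality of the ratio

**Proposition 1.** *Let $K=1$ and fix $\varepsilon>0$. For STKP with a uniformly random assignment, no algorithm achieves ratio $1-1/e+\varepsilon$ with probability $2/3$ using polynomially many value queries. For explicit coverage objectives, no polynomial-time algorithm does so unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Take $n$ isolated vertices of length one. Then $\mathrm{OPT}(\pi)=\max_{|X|\le L}g(X)$ for every $\pi$. Given any cardinality-constrained instance, we could draw $\pi$ ourselves and apply the supposed algorithm. Beating $1-1/e$ by a constant under a cardinality constraint requires superpolynomially many value queries, even for randomized algorithms (Nemhauser and Wolsey, 1978; Vondrák, 2013). For coverage functions it is NP-hard (Feige, 1998). ∎

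## References

Noga Alon, Raphael Yuster, and Uri Zwick. 1995. Color-coding. *Journal of the ACM* 42(4).

Moshe Babaioff, Nicole Immorlica, and Robert Kleinberg. 2007. Matroids, secretary problems, and online mechanisms. In *SODA*.

Ashwinkumar Badanidiyuru and Jan Vondrák. 2014. Fast algorithms for maximizing submodular functions. In *SODA*.

Amir Belgi and Zeev Nutov. 2026. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

Gruia Calinescu, Chandra Chekuri, Martin Pál, and Jan Vondrák. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40(6).

Chandra Chekuri and Martin Pál. 2005. A recursive greedy algorithm for walks in directed graphs. In *FOCS*.

Chandra Chekuri and Kent Quanrud. 2019. Submodular function maximization in parallel via the multilinear relaxation. In *SODA*.

Nikhil R. Devanur, Shaddin Dughmi, Roy Schwartz, Ankit Sharma, and Mohit Singh. 2013. On the approximation of submodular functions. arXiv:1304.4948.

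Uriel Feige. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4).

Rohan Ghuge and Viswanath Nagarajan. 2020. Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. In *SODA*.

Michel X. Goemans, Nicholas J. A. Harvey, Satoru Iwata, and Vahab Mirrokni. 2009. Approximating submodular functions everywhere. In *SODA*.

MohammadTaghi Hajiaghayi and Changki Yun. 2026. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610.

Eran Halperin and Robert Krauthgamer. 2003. Polylogarithmic inapproximability. In *STOC*.

Tsutomu Hirao, Masaaki Nishino, and Masaaki Nagata. 2017. Oracle summaries of compressive summarization. In *ACL (Short Papers)*.

Daniel J. Kleitman and Kenneth J. Winston. 1982. On the number of graphs without 4-cycles. *Discrete Mathematics* 41(2).

László Lovász. 1983. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.

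Robert Morris. 1978. Counting large numbers of events in small registers. *Communications of the ACM* 21(10).

George L. Nemhauser and Laurence A. Wolsey. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3(3).

Shinsaku Sakaue, Tsutomu Hirao, Masaaki Nishino, and Masaaki Nagata. 2018. Provable fast greedy compressive summarization with any monotone submodular function. In *NAACL-HLT*, pages 1737–1746, with appendices.

Paul-Marie Samson. 2017. Transport-entropy inequalities on locally acting groups of permutations. *Electronic Journal of Probability* 22. arXiv:1609.07315.

Alexander Schrijver. 2000. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B* 80(2).

José A. Soto. 2011. Matroid secretary problem in the random assignment model. In *SODA*.

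Matthew Streeter, Daniel Golovin, and Andreas Krause. 2009. Online learning of assignments. In *NIPS*.

Maxim Sviridenko. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters* 32(1).

Jan Vondrák. 2013. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42(1).
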